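# Local initialization in multimodal regression for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The effect of the starting points on the conditional mean shift estimator of a regression multifunction is studied. For a circular predictor and a response with unbounded support, the plug-in estimator and the algorithm started from the whole sample are shown to diverge. Starting from the responses of the $p$ nearest predictors restores consistency up to a sharp threshold on $p$, which is computed together with its constant. For normal errors and rate-optimal bandwidths it has order $\sqrt{n\log n}$. Bounds on the integrated error reveal a critical tail exponent, and a variant that keeps only repeated limits recovers all the branches from $O(\log n)$ starting points. No upper threshold arises for a circular response with positive density.

## 1 Introduction

Angles and periodic times often act as covariates for a quantity measured on the real line. Wind speed is recorded together with wind direction, and traffic flow together with the hour of the day; see Mardia and Jupp (2000) for the treatment of such data. If the response follows several regimes at the same value $\theta$ of the covariate, its conditional mean may describe none of them. Multimodal regression targets instead the set $M(\theta)$ of local modes of the conditional density.

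The standard estimator is the set $\hat M(\theta)$ of local modes of a kernel density estimator (Scott, 1992). Einbeck and Tutz (2006) computed it with a conditional mean shift algorithm, Chen et al. (2016a) derived rates in Hausdorff distance, and Jiang (2017) proved the consistency of a Quick Shift variant. Alonso-Pena and Crujeiras (2020) extended the method to circular variables. In a short practical comment they recommend a *local initialization*, in which the algorithm starts from the responses observed closest to $\theta$ and not from the whole sample. They do not say how many responses to take, and their rates concern $\hat M$, not the output of the algorithm. This suggests a question that does not seem to have been considered. Does local initialization only save computing time, or does it change the statistical behavior of the method?

The answer depends on the spurious modes of the kernel estimator. These were counted on compact sets by Mammen et al. (1992) and Mammen (1995), and their presence in the tails is a known difficulty in testing for multimodality (Hall and York, 2001). The closest result is due to Geshkovski et al. (2024). For a standard normal sample they find the order of the expected number of modes, and they place almost all of these in two distant belts, whose inner edge they explain through the signal-to-noise ratio of the estimated derivative. That ratio also guides our analysis. We need, however, the position of the *innermost* spurious mode, in probability, and accurately enough to know the mass beyond it up to a factor $1+o(1)$.

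The aim of this paper is to determine which numbers of starting points work. Let $\hat M_p(\theta)$ be the output obtained from the $p$ nearest observations. Our conditions cover mixtures of regressions with normal, logistic or Student errors. We find a sequence $\tau_n(\theta)\to0$ such that, if $p\to\infty$ and $p\,\tau_n(\theta)\to\lambda\in[0,\infty]$, then
$$\mathbb P\{\mathrm{Haus}(M(\theta),\hat M_p(\theta))\le\delta\}\to e^{-\lambda}\qquad\text{for every }\delta>0 .$$
In the same models the error of $\hat M$ tends to infinity. Thus the rates known for $\hat M$ do not extend to them unless the search for modes is confined to a bounded set, and local initialization is what makes the method consistent.

Section 2 describes the algorithms. Section 3 locates the first spurious mode and proves the threshold. Section 4 deals with the choice of $p$ and with a modification that is consistent uniformly in $\theta$.

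## 2 On the initialization of the conditional mean shift

Throughout, $\mathbb T=(-\pi,\pi]$ is the circle and primes denote derivatives with respect to the response. We use the von Mises kernel $K_\kappa(x)=e^{\kappa\cos x}/\{2\pi I_0(\kappa)\}$ and the $N(0,h^2)$ density $L_h$.

### 2.1 Real-valued response

Let $\{(\Theta_j,Y_j)\}_{j=1}^n$, $n\ge2$, be a random sample from a density $f$ on $\mathbb T\times\mathbb R$, with marginal density $f_\Theta$ for the predictor. Put
$$\hat f(\theta,y)=\frac1n\sum_{j=1}^nK_\kappa(\theta-\Theta_j)L_h(y-Y_j),$$
and let $M(\theta)$ and $\hat M(\theta)$ be the sets of local maxima of $f(\theta,\cdot)$ and $\hat f(\theta,\cdot)$. The conditional mean shift iterates the map
$$\omega(y)=\frac{\sum_jK_\kappa(\theta-\Theta_j)L_h(y-Y_j)Y_j}{\sum_jK_\kappa(\theta-\Theta_j)L_h(y-Y_j)}=y+h^2\,\frac{\hat f'(\theta,y)}{\hat f(\theta,y)} .$$
We call the sequence of iterates a *run*.

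> **Algorithm 1: Locally initialized conditional mean shift**
>
> **Data:** the sample, $\kappa$, $h$, a point $\theta$ and integers $s\le p\le n$.
>
> 1. Find the $p$ observations whose predictors are closest to $\theta$, breaking ties by index. These are the *neighbors* of $\theta$.
> 2. Start a run from the response of each neighbor.
> 3. Return the set $\hat M_{p,s}(\theta)$ of points that are the limit of at least $s$ runs, or $\{0\}$ if there is no such point.

Local initialization is the case $s=1$, for which we write $\hat M_p$. The sets $\hat M_p(\theta)$ increase with $p$, and $p=n$ is the whole-sample initialization. The pointwise error is
$$\Lambda_{p,s}(\theta)=\mathrm{Haus}\big(M(\theta),\hat M_{p,s}(\theta)\big),\qquad \Lambda_p=\Lambda_{p,1},$$
where $\mathrm{Haus}$ is the Hausdorff distance. The monotonicity in the next lemma is known (see Aliyari Ghassabeh, 2013).

**Lemma 1.** *A run started at a zero of $\hat f'(\theta,\cdot)$ is constant. Any other run moves monotonically in the direction of ascent and converges to the first zero in that direction. For fixed $\theta$, almost surely no response is a zero of $\hat f'(\theta,\cdot)$.*

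*Proof.* The derivative $\omega'$ is $h^{-2}$ times a weighted variance of the responses, so $\omega$ is nondecreasing. Suppose that $\hat f'(\theta,y_0)>0$, and let $z$ be the first zero to the right of $y_0$. Then $y<\omega(y)\le\omega(z)=z$ on $[y_0,z)$, so the run increases to $z$. The other direction is symmetric.

Since $L_h'(0)=0$, the value $\hat f'(\theta,Y_j)$ is, given the other data, a nonzero analytic function of $Y_j$. It therefore vanishes with probability zero. ∎

### 2.2 Circular response

For a sample $\{(\Theta_j,\Phi_j)\}_{j=1}^n$ on the torus, put $W_j=n^{-1}K_\nu(\theta-\Theta_j)K_\kappa(\phi-\Phi_j)$ and $\hat f(\theta,\phi)=\sum_jW_j$. The circular mean shift sends $\phi$ to the mean direction of the $\Phi_j$ with weights $W_j$, that is, to
$$\tilde\omega(\phi)=\phi+\operatorname{atan2}\big(\kappa^{-1}\hat f'(\theta,\phi),\,\hat C\big),\qquad \hat C=\sum_jW_j\cos(\Phi_j-\phi). \tag{2.1}$$
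Algorithm 1 applies with $\tilde\omega$ in place of $\omega$, and we keep the same notation.

## 3 Some asymptotic results

The response is real-valued except in Proposition 3. The letters $c$ and $C$ denote positive constants that may change from line to line. Events hold *with high probability* (w.h.p.) if their complements have probability $O(n^{-5})$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.

### 3.1 Critical points of the joint density estimator

Write $g=\log f$. We work under the following conditions.

- **(A1)** The density $f$ is positive and three times continuously differentiable, and $f''\ne0$ wherever $f'=0$.
- **(A2)** There are $\beta\ge0$ and continuous positive functions $b_\pm$ on $\mathbb T$, with $b_\pm>1$ if $\beta=0$, such that $|y|^{1-\beta}g'(\theta,y)\to\mp b_\pm(\theta)$ as $y\to\pm\infty$, uniformly in $\theta$. Moreover, $|\partial_\theta g|\le C(1+|g|)^q$ for some $q$.
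- **(A3)** For some $\varepsilon>0$, we have $h\le n^{-\varepsilon}$, $\kappa\ge n^\varepsilon$ and $nh^5\kappa^{-1/2}\ge n^\varepsilon$.

Condition (A1) is the usual nondegeneracy assumption, and (A3) is a polynomial version of the usual bandwidth conditions. Condition (A2) holds for mixtures of smooth regression curves with a common error law, when the weights and $f_\Theta$ are smooth and positive. Normal errors with variance $\sigma^2$ give $\beta=2$ and $b_\pm=\sigma^{-2}$. Logistic errors give $\beta=1$, and Student errors with $d$ degrees of freedom give $\beta=0$ and $b_\pm=d+1$.

By (A2), all the zeros of $f'(\theta,\cdot)$ lie in a fixed interval $[1-R,R-1]$. By (A1) and the implicit function theorem, they form continuous curves
$$m_1<a_1<m_2<\dots<a_{k-1}<m_k,$$
where the $m_t$ are the modes, the $a_t$ are the antimodes, and $k$ does not depend on $\theta$. Put
$$N=nh^3\kappa^{-1/2},\qquad e_n^2=h^4+\kappa^{-2}+N^{-1}.$$
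Then $n^{3\varepsilon}\le N\le n^{1-3\varepsilon}$, $h\ge n^{-1/5}$ and $\kappa\le n^2$. The quantity $e_n$ is the rate stated by Alonso-Pena and Crujeiras (2020). Its order is smallest for
$$h\asymp n^{-1/8},\qquad\kappa\asymp n^{1/4},\qquad\text{which give}\qquad N\asymp n^{1/2},\quad e_n^2\asymp n^{-1/2}. \tag{3.1}$$

For $\pm y\ge R$ define
$$r(\theta,y)=b_\pm(\theta)|y|^{\beta-1},\qquad Z_n(\theta,y)=\frac{4\pi Nf(\theta,y)\,r(\theta,y)^2}{\Gamma_n^\pm(\theta)},$$
where
$$\Gamma_n^\pm(\theta)=\log\frac1h\quad(\beta>0),\qquad \Gamma_n^\pm(\theta)=\log\frac1h+\frac{\log N}{b_\pm(\theta)+2}\quad(\beta=0).$$
Note that $\Gamma_n^\pm\asymp\log n$. Lemma 3 will show that $2\Gamma_n^\pm Z_n$ is asymptotically the squared signal-to-noise ratio of $\hat f'$ in the tails. As $y\to+\infty$, (A2) gives
$$(\log Z_n)'\sim-r\quad(\beta>0),\qquad(\log Z_n)'\sim-(1+2/b_+)\,r\quad(\beta=0), \tag{3.2}$$
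and the left tail is analogous.

We enlarge $R$ so that, for $|y|\ge R$, we have $|g'|\asymp r$ and $Z_n$ is strictly decreasing in $|y|$. For fixed $u>0$ and large $n$, the equation $Z_n(\theta,y)=u$ then has one solution $y_n^\pm(\theta,u)$ in each tail. Let
$$I_n(\theta,u)=\big(y_n^-(\theta,u),\,y_n^+(\theta,u)\big),\qquad\tau_n(\theta,u)=\mathbb P\{Y\notin I_n(\theta,u)\mid\Theta=\theta\}.$$
The interval shrinks as $u$ grows. We omit $u$ when $u=1$, and we put $\bar\tau_n=\sup_\theta\tau_n(\theta)$.

**Lemma 2.** *Under (A1)–(A3), the following statements hold uniformly in $\theta$, for fixed $u,u',\eta>0$ with $u\neq u'$.*

*(a) If $\beta>0$, then $|y_n^\pm(\theta,u)|\sim(\beta\log N/b_\pm)^{1/\beta}$. If $\beta=0$, then $|y_n^\pm(\theta,u)|=N^{1/(b_\pm+2)+o(1)}$. In both cases*
$$h^{-1}|y_n^\pm(\theta,u)-y_n^\pm(\theta,u')|=\exp\{(1+o(1))\Gamma_n^\pm\}.$$

*(b) We have $\min(u,1)-o(1)\le\tau_n(\theta,u)/\tau_n(\theta)\le\max(u,1)+o(1)$. If $\beta>0$, then*
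$$\tau_n(\theta)\sim\frac{b_+(\theta)^{-3/\beta}+b_-(\theta)^{-3/\beta}}{4\pi f_\Theta(\theta)}\cdot\frac{\log(1/h)}{N(\beta\log N)^{3-3/\beta}} . \tag{3.3}$$
*If $\beta=0$, then $\tau_n(\theta)=N^{-\gamma+o(1)}$ with $\gamma=\min_\pm(b_\pm-1)/(b_\pm+2)$. In both cases $N^{-1+o(1)}\le\tau_n(\theta)\le n^{-c}$.*

*(c) For large $n$, the set $D_n=\{f\ge n^{-2}\}$ contains $(\theta,y)$ for every $y$ in the closure of $I_n(\theta,u)$. On $D_n$ we have $|y|\le n^C$ and $r\le C\log n$. Uniformly over $(\theta,y)\in D_n$ and $|\vartheta-\theta|+|z-y|\le n^{-\eta}$, we have $f(\vartheta,z)\sim f(\theta,y)$ and, if $|y|\ge R$,*
$$f'(\vartheta,z)\sim f'(\theta,y),\qquad Z_n(\vartheta,y)\sim Z_n(\theta,y).$$
*For such $\vartheta$ we also have $\mathbb P\{Y\notin I_n(\theta,u)\mid\Theta=\vartheta\}\sim\tau_n(\theta,u)$.*

*Proof.* We treat the right tail and write $b=b_+(\theta)$. Integrating (A2) gives $g\sim-by^\beta/\beta$ if $\beta>0$, and $g\sim-b\log y$ if $\beta=0$. At $y_n^+(\theta,u)$ we have $g+2\log r\sim-\log N$. This gives the size of $y_n^+$ and shows that $\log\{1/(hr)\}\sim\Gamma_n^+$ there. By (3.2), the integral of $r$ between $y_n^+(\theta,u)$ and $y_n^+(\theta,u')$ is of exact order one, so their distance is of order $1/r$. This proves (a).

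Differentiation shows that $(f/r)'\sim-f$ if $\beta>0$, and $(f/r)'\sim-(1-1/b)f$ if $\beta=0$. Hence
$$\int_y^\infty f(\theta,z)\,dz\sim\frac fr\quad(\beta>0),\qquad\int_y^\infty f(\theta,z)\,dz\sim\frac b{b-1}\,\frac fr\quad(\beta=0). \tag{3.4}$$
The logarithmic derivative of this integral, divided by that of $Z_n$, therefore tends to $1$ or to $(b-1)/(b+2)\in(0,1)$, respectively. This gives the first claim in (b). The others follow on inserting (a) and $f=\Gamma_n^+/(4\pi Nr^2)$ in (3.4).

For (c), note that $f$ is bounded, is monotone in the tails, and exceeds $n^{-2}$ at $y_n^\pm(\theta,u)$ by (a). On $D_n$ we have $|g|\le C\log n$, which gives the bounds on $y$ and $r$. Since $|\nabla g|\le C(1+|g|)^{\max(q,1)}$, the function $g$ changes by $o(1)$ along a segment of length $n^{-\eta}$ starting in $D_n$.

For $|y|\ge R$ we also have $g'(\vartheta,z)\sim g'(\theta,y)$. This follows from (A2) for large $|y|$ and from uniform continuity for bounded $|y|$. The remaining claims follow from (3.4) and the continuity of $b_\pm$ and $f_\Theta$. ∎

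For a given $(\theta,y)$ we can write $\hat f^{(i)}(\theta,y)=\sum_j\psi_i(\Theta_j,Y_j)$, where
$$\psi_i(\vartheta,z)=n^{-1}K_\kappa(\theta-\vartheta)L_h^{(i)}(y-z).$$
The kernels and their derivatives are negligible outside the *window*
$$\{(\vartheta,z):|\vartheta-\theta|\le\kappa^{-1/2}\log n,\ |z-y|\le h\log n\},$$
both pointwise and in integral. We use Bernstein's inequality in the following form. If independent centered variables are bounded by $B$ and have total variance at most $v$, their sum exceeds $x>0$ with probability at most $\exp\{-x^2/(2v+2Bx/3)\}$.

**Lemma 3.** *Under (A1)–(A3), uniformly on $D_n$,*
$$\|\psi_1\|_\infty\le\frac{Ch}N,\qquad n\int\psi_1^2f\sim\frac{f(\theta,y)}{8\pi N}. \tag{3.5}$$
*For $|y|\le R$ we have $\mathbb E\hat f'=f'+O(h^2+\kappa^{-1})$ and $\mathbb E\hat f''=f''+o(1)$. For $|y|\ge R$ we have $\mathbb E\hat f'\sim f'$ and $|\mathbb E\hat f''|\le C|f'|/h$. Finally, w.h.p., on all of $D_n$ and for $i=1,2$,*
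$$|\hat f^{(i)}-\mathbb E\hat f^{(i)}|\le Ch^{1-i}\Big\{\sqrt{\frac{f\log n}N}+\frac{h\log n}N\Big\}. \tag{3.6}$$

*Proof.* We have $K_\kappa(0)\le C\sqrt\kappa$, $\int K_\kappa^2\sim\sqrt\kappa/(2\sqrt\pi)$ and $\int(L_h')^2=1/(4\sqrt\pi h^3)$. By Lemma 2(c), $f$ is asymptotically constant on the window. This gives (3.5), and in the same way $\|\psi_2\|_\infty\le C/N$ and $n\int\psi_2^2f\le Cf/(Nh^2)$.

Integrating by parts,
$$\mathbb E\hat f^{(i)}(\theta,y)=\iint K_\kappa(\theta-\vartheta)L_h^{(i-1)}(y-z)f'(\vartheta,z)\,d\vartheta\,dz .$$
The function $f'$ is bounded, so only the window matters. For $|y|\le R$ the claims follow from Taylor's formula and the symmetry of the kernels. For $|y|\ge R$ they follow from Lemma 2(c), since $|f'|\ge n^{-C}$ there.

To obtain (3.6), apply Bernstein's inequality on an $n^{-C}$-net of $D_n$, which has polynomially many points. The gradient of $\hat f^{(i)}$ is bounded by a power of $n$, so for large $C$ the bound extends from the net to $D_n$. ∎

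For $|y|\ge R$ we have $|f'|\asymp rf$ and $f\asymp Z_n\log n/(Nr^2)$, so (3.6) becomes
$$|\hat f^{(i)}-\mathbb E\hat f^{(i)}|\le Ch^{1-i}|f'|\,\big(Z_n^{-1/2}+hr\,Z_n^{-1}\big),\qquad\text{with }hr\to0\text{ uniformly on }D_n. \tag{3.7}$$

The next result shows that the first spurious critical point appears where $Z_n=1$. Its proof combines a union bound with Poissonization and Cramér's change of measure, in the tradition of the laws of the logarithm of Stute (1982) and Deheuvels and Mason (1992).

**Proposition 1.** *Assume (A1)–(A3).*

*(i) There is $U>1$ such that, w.h.p. and for all $\theta$, the function $\hat f'(\theta,\cdot)$ has exactly $2k-1$ zeros in the closure of $I_n(\theta,U)$. They are simple. They are modes and antimodes $\hat m_1<\hat a_1<\dots<\hat m_k$, which lie within $C(h^2+\kappa^{-1}+\sqrt{\log n/N})$ of $m_1,a_1,\dots,m_k$.*

*(ii) For fixed $\theta$ and $u>1$, with probability tending to one there is no other zero in the closure of $I_n(\theta,u)$.*

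*(iii) For fixed $u<1$, w.h.p. and for all $\theta$, the function $\hat f'(\theta,\cdot)$ is positive somewhere in $(y_n^+(\theta),y_n^+(\theta,u))$ and negative somewhere in $(y_n^-(\theta,u),y_n^-(\theta))$.*

*Proof.* (i) Work on the event (3.6). Since $Nh^2\ge n^\varepsilon$, both $\hat f'$ and $\hat f''$ converge uniformly on $\mathbb T\times[-R,R]$. By (A1), the zeros of $\hat f'$ in $[-R,R]$ then correspond one to one to those of $f'$ and are simple. The mean value theorem gives $|\hat m_t-m_t|\le C|\hat f'(\theta,m_t)|$, and likewise for the antimodes, which yields the stated bound. If $|y|\ge R$ and $Z_n\ge U$, then (3.7) gives $|\hat f'-f'|\le|f'|/2$ for large $U$. There are thus no further zeros.

(ii) We may assume that $u<U$, and by symmetry it suffices to consider $J=[y_n^+(\theta,U),y_n^+(\theta,u)]$. Write $\mu=rf$, so that $\mathbb E\hat f'\sim-\mu$ on $J$. With $v=n\int\psi_1^2f$, (3.5) gives
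$$\frac{\mu^2}{2v}\sim Z_n\Gamma_n^+,\qquad\frac{\|\psi_1\|_\infty\,\mu}v=O(hr)\to0. \tag{3.8}$$
Choose $\eta\in(0,1)$ with $(1-\eta)^2u>1$. For each $y\in J$, Bernstein's inequality gives
$$\mathbb P\{\hat f'>-\eta\mu\}\le\exp\{-(1-o(1))(1-\eta)^2u\,\Gamma_n^+\}.$$
By Lemma 2(a), a grid in $J$ with spacing $h/\log n$ has $\exp\{(1+o(1))\Gamma_n^+\}$ points. Hence, with probability tending to one, $\hat f'\le-\eta\mu$ on the whole grid.

By Lemma 3 and (3.7), w.h.p. $|\hat f''|\le C\mu/h$ on $J$. Between consecutive grid points $\hat f'$ therefore changes by $O(\mu/\log n)$, and it stays negative.

(iii) Choose $u<u_1<u_2<1$ and $\eta>0$ with $(1+2\eta)(1+4\eta)u_2<1$. Fix $\theta$ and let $J=[y_n^+(\theta,u_2),y_n^+(\theta,u_1)]$. For the moment, replace the sample by a Poisson process with intensity $nf$.

For $y\in J$, let $\tilde\psi$ be $\psi_1$ restricted to the window, and let $S$ be the sum of $\tilde\psi$ over the points of the process. Then $\mathbb ES\sim-\mu$, and $v=\operatorname{Var}S=n\int\tilde\psi^2f$ satisfies (3.8). The cumulant generating function of $S-\mathbb ES$ is
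$$\chi(\xi)=n\int\big(e^{\xi\tilde\psi}-1-\xi\tilde\psi\big)f .$$
Take $\xi=(1+2\eta)\mu/v$. By (3.8), $\xi\|\tilde\psi\|_\infty\to0$, and so
$$\chi(\xi)\sim\xi^2v/2,\qquad\chi'(\xi)\sim(1+2\eta)\mu,\qquad\chi''(\xi)\sim v=o(\mu^2).$$

Consider the law with density $\exp\{\xi(S-\mathbb ES)-\chi(\xi)\}$. Under it, $S-\mathbb ES$ has mean $\chi'(\xi)$ and variance $\chi''(\xi)$. By Chebyshev's inequality, the event $\{S\ge\eta\mu,\ S-\mathbb ES\le(1+3\eta)\mu\}$ has probability at least $1/2$ under this law, for large $n$. Returning to the original law,
$$\mathbb P\{S\ge\eta\mu\}\ge\tfrac12e^{\chi(\xi)-\xi(1+3\eta)\mu}\ge\exp\{-(1+o(1))(1+2\eta)(1+4\eta)u_2\Gamma_n^+\}.$$

By Lemma 2(a), $J$ contains $\exp\{(1+o(1))\Gamma_n^+\}$ points spaced $3h\log n$ apart. Their windows are disjoint, so the corresponding sums are independent. The probability that $S<\eta\mu$ at all of them is therefore at most $\exp(-n^c)$, uniformly in $\theta$.

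The Poisson process has exactly $n$ points with probability at least $1/(3\sqrt n)$, and conditionally on this it is distributed as our sample. For the sample, $\hat f'-S$ is negligible. Thus, except with probability $3\sqrt n\exp(-n^c)$, there is $y\in J$ with $\hat f'(\theta,y)\ge\eta\mu/2\ge n^{-C}$.

Apply this to every $\theta$ in a sufficiently fine grid of polynomial size. For $\vartheta$ within one grid step of $\theta$, the bound on the gradient gives $\hat f'(\vartheta,y)>0$, and Lemma 2(c) gives $u<Z_n(\vartheta,y)<1$. The left tail is symmetric. ∎

Since $\hat f(\theta,y)\to0$ as $y\to\infty$, part (iii) yields a local maximum beyond $y_n^+(\theta)$. Consequently, w.h.p.,
$$\mathrm{Haus}(M(\theta),\hat M(\theta))\ge y_n^+(\theta)-R\to\infty\qquad\text{for all }\theta .$$
The plug-in estimator is thus inconsistent for every choice of bandwidths allowed by (A3). The true modes are nevertheless well estimated. Let $E_n$ be the event in (i). From $|\hat m_t-m_t|\le C|\hat f'(\theta,m_t)|$ and Lemma 3 we get, uniformly in $\theta$,
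$$\mathbb E\big[\max_t|\hat m_t(\theta)-m_t(\theta)|^2\,\mathbf 1_{E_n}\big]\le Ce_n^2 . \tag{3.9}$$

### 3.2 Consistency of the locally initialized estimators

Put $a_0=-\infty$ and $a_k=\infty$, and let
$$w=\min_{\theta,t}\mathbb P\{a_{t-1}(\theta)<Y<a_t(\theta)\mid\Theta=\theta\}>0 .$$
Fix $w'\in(0,w)$. Choose $\delta_0>0$ so that each set
$$H_t(\theta)=[a_{t-1}(\theta)+\delta_0,\,a_t(\theta)-\delta_0]\cap[-1/\delta_0,1/\delta_0]$$
has conditional probability at least $w'$, for all $\theta$. We say that observation $j$ is *of type $t$* if $Y_j\in H_t(\Theta_j)$, and that it is *extreme* if $Y_j\notin I_n(\Theta_j,2U)$.

Given the predictors, the responses are independent. Hence, for fixed $s$ and any set of $p$ observations chosen by looking only at the predictors,
$$\begin{aligned}\mathbb P\{\text{at least }s\text{ of them are extreme}\}&\le(Cp\bar\tau_n)^s,\\ \mathbb P\{\text{some type occurs fewer than }s\text{ times}\}&\le Cp^{s-1}(1-w')^p.\end{aligned} \tag{3.10}$$

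**Lemma 4.** *Assume (A1)–(A3), let $p\le n^{1-\varepsilon}$ and fix $u<1$. There is an event $G_n\subset E_n$ of high probability on which, for all $\theta$:*

*(a) the predictors of the neighbors lie within $n^{-\varepsilon/2}$ of $\theta$;*

*(b) a run started outside $I_n(\theta,u)$ has its limit outside $I_n(\theta,U)$;*

*(c) the run from a neighbor of type $t$ converges to $\hat m_t(\theta)$;*

*(d) the run from a neighbor that is not extreme converges to some $\hat m_t(\theta)$, unless it starts at some $\hat a_t(\theta)$; only a run started at $\hat a_t(\theta)$ converges to $\hat a_t(\theta)$.*

*Proof.* Divide $\mathbb T$ into arcs with lengths between $n^{-\varepsilon/2}/2$ and $n^{-\varepsilon/2}$. Since $f_\Theta$ is bounded below, w.h.p. each arc contains at least $n^{1-\varepsilon}$ predictors. This gives (a). Let $G_n$ be the intersection of this event with those in Proposition 1(i) and (iii).

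On $G_n$, the function $\hat f'$ changes sign between $y_n^\pm(\theta,U)$ and $y_n^\pm(\theta,u)$. By Lemma 1 no run crosses the resulting zeros, which proves (b).

For large $n$, a neighbor of type $t$ has its response in $I_n(\theta,U)$ and strictly between $\hat a_{t-1}(\theta)$ and $\hat a_t(\theta)$, where $\hat a_0=-\infty$ and $\hat a_k=\infty$. By Lemma 2(c), every neighbor satisfies $I_n(\Theta_j,2U)\subset I_n(\theta,U)$. Statements (c) and (d) now follow from Lemma 1 and Proposition 1(i). ∎

**Proposition 2.** *Assume (A1)–(A3) and fix $\theta$. Let $p=p_n\le n$, with $p\to\infty$ if $k\ge2$. If $p\,\tau_n(\theta)\to\lambda\in[0,\infty]$, then*
$$\mathbb P\{\Lambda_p(\theta)\le\delta\}\to e^{-\lambda}\qquad\text{for every }\delta>0 .$$
*For an arbitrary sequence $p$, the error $\Lambda_p(\theta)$ tends to zero in probability if and only if $p\,\tau_n(\theta)\to0$ and, when $k\ge2$, $p\to\infty$. In that case $\Lambda_p(\theta)=O_P(e_n)$.*

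*Proof.* First let $\lambda<\infty$. Then $p\le N^{1+o(1)}\le n^{1-\varepsilon}$ for large $n$. Let $F_u$ be the event that all the starting points lie in $I_n(\theta,u)$. Conditioning on the predictors and using Lemmas 2(c) and 4(a),
$$\mathbb P(F_u)=\{1-(1+o(1))\tau_n(\theta,u)\}^p+o(1).$$
By Lemma 2(b), $\liminf\mathbb P(F_u)\ge e^{-\lambda u}$ if $u>1$, and $\limsup\mathbb P(F_u)\le e^{-\lambda u}$ if $u<1$.

Take $u>1$. By Proposition 1(ii) and Lemma 1, on $F_u$ all the runs converge to points $\hat m_t(\theta)$, apart from an event of probability $o(1)$. If $k\ge2$, then (3.10) and Lemma 4(c) show that each $\hat m_t(\theta)$ is reached with probability tending to one. Hence
$$\liminf\mathbb P\big\{\hat M_p(\theta)=\{\hat m_1(\theta),\dots,\hat m_k(\theta)\}\big\}\ge e^{-\lambda u}.$$

Now take $u<1$. On $G_n\setminus F_u$, Lemma 4(b) gives a point of $\hat M_p(\theta)$ outside $I_n(\theta,U)$, so $\Lambda_p(\theta)>\delta$ for large $n$. Letting $u\to1$ from both sides proves the limit. No independence between the starting points and $\hat f$ has been used.

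If $\lambda=\infty$, then $\hat M_p(\theta)\supset\hat M_{p'}(\theta)$ for $p'=\lceil\lambda'/\tau_n(\theta)\rceil$, any fixed $\lambda'>0$ and large $n$. So $\hat M_p(\theta)$ has a point outside $I_n(\theta,U)$ with probability at least $1-e^{-\lambda'}-o(1)$. Now let $\lambda'\to\infty$.

Passing to subsequences shows that $p\,\tau_n(\theta)\to0$ is necessary for consistency. If $k\ge2$ and $p$ is bounded along a subsequence, then with probability bounded away from zero all the neighbors are of type 1, and $m_2$ is missed. Sufficiency and the rate follow from the case $\lambda=0$ and (3.9). ∎

For normal errors with variance $\sigma^2$ and the bandwidths (3.1), formula (3.3) gives
$$\frac1{\tau_n(\theta)}\sim\frac{16\pi f_\Theta(\theta)}{\sigma^3}\,N\sqrt{\log n}\;\asymp\;\sqrt{n\log n}.$$
A multimodal regression is then estimated consistently exactly when $1\ll p\ll\sqrt{n\log n}$. It may seem natural to start from all the observations within one bandwidth of $\theta$. There are of order $n\kappa^{-1/2}=N/h^3$ of these, which exceeds the threshold for every model and all bandwidths considered here.

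The situation is different when the response is circular and has no tails.

**Proposition 3.** *Let $f$ be a density on the torus satisfying (A1). Assume that $\nu,\kappa\ge n^\varepsilon$ and $n\nu^{-1/2}\kappa^{-5/2}\ge n^\varepsilon$. For fixed $\theta$ and any sequence $p\to\infty$ with $p\le n$, with probability tending to one $\hat M_p(\theta)=\hat M(\theta)$. This set has as many points as $M(\theta)$ and converges to it.*

*Proof.* For $i=0,1,2$, the summands of $\hat f^{(i)}$ are bounded by $Cn^{-\varepsilon}$ and have total variance at most $Cn^{-\varepsilon}$. The net argument of Lemma 3 shows that w.h.p. $\hat f^{(i)}\to f^{(i)}$ uniformly. As in Proposition 1(i), the zeros of $\hat f'$ are simple and correspond one to one to those of $f'$.

The terms with $\cos(\Phi_j-\phi)<1/2$ have negligible total weight, so $\hat C\ge\hat f/2-o(1)\ge c$ in (2.1). Each step therefore has the sign of $\hat f'$ and length at most $C|\hat f'|/\kappa$. On the other hand, every zero of $\hat f'$ is at distance at least $|\hat f'|/\|\hat f''\|_\infty\ge c|\hat f'|$. For large $n$ no step crosses a zero, so a run started between consecutive antimodes converges to the mode between them.

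Almost surely no run starts at an antimode. This follows as in Lemma 1, because a finite mixture of translates of $K_\kappa$ is analytic and, as no Fourier coefficient of $K_\kappa$ vanishes, nonconstant. Finally, since $f$ is bounded below and $p\to\infty$, with probability tending to one there is a starting point in a small fixed arc around each true mode. ∎

## 4 Selection of the number of starting points

Proposition 2 leaves a wide range of consistent choices of $p$. We compare them through the integrated error used by Chen et al. (2016a) and by Alonso-Pena and Crujeiras (2020),
$$\mathrm{MISE}_m(\hat M_{p,s})=\mathbb E\int_{\mathbb T}\Lambda_{p,s}^2(\theta)\,d\theta .$$
A small $p$ may miss a branch, while each additional run may be trapped in the tails. Trapping is rare, but it produces a large error.

### 4.1 Integrated error of the local initialization

For $\beta>0$ put $\rho_n=(\log n)^{3/\beta-2}/N$. By (3.3), $\tau_n(\theta)\asymp\rho_n$ uniformly in $\theta$.

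**Proposition 4.** *Assume (A1)–(A3) with $\beta>0$, and let $T_n(p)=(\log n)^{2/\beta}\min(1,p\rho_n)$. For large $n$ and all $1\le p\le n$,*
$$c\,T_n(p)\le\mathrm{MISE}_m(\hat M_p)\le C\big\{e_n^2+T_n(p)+\mathbf 1_{\{k\ge2\}}e^{-cp}\big\}.$$
*In particular, let $k\ge2$ and take the bandwidths (3.1). Then $\min_p\mathrm{MISE}_m(\hat M_p)=O(n^{-1/2})$ if and only if $\beta\ge5$, and*
$$\min_p\mathrm{MISE}_m(\hat M_p)\asymp n^{-1/2}(\log n)^{5/\beta-1}\qquad\text{for }0<\beta\le5 .$$

*Proof.* We prove the upper bound for any fixed $s$, for later use. All the limits lie in the convex hull of the responses, so $\Lambda_{p,s}\le R+\max_j|Y_j|$. W.h.p. this is at most $C(\log n)^{1/\beta}$, and its fourth moment is $O(n)$. By the Cauchy–Schwarz inequality, an event of probability $O(n^{-5})$ contributes $O(n^{-2})$ to $\mathbb E\Lambda^2_{p,s}(\theta)$. This settles the case $p>n^{1-\varepsilon}$, in which $p\rho_n\ge1$.

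Let $p\le n^{1-\varepsilon}$ and work on $G_n$. Suppose that fewer than $s$ neighbors are extreme. By Lemma 4(d), almost surely the output is $\{0\}$ or a subset of $\{\hat m_1,\dots,\hat m_k\}$, so the error is at most $2R$. If, in addition, every type occurs at least $s$ times, the output is exactly $\{\hat m_1,\dots,\hat m_k\}$. From (3.9) and (3.10),
$$\mathbb E\Lambda_{p,s}^2(\theta)\le C\big\{e_n^2+p^{s-1}(1-w')^p+(\log n)^{2/\beta}\min(1,p\rho_n)^s\big\}. \tag{4.1}$$
The middle term is not needed when $k=s=1$. This proves the upper bound.

For the lower bound, let $p'=\min(p,\lfloor n^{1-\varepsilon}\rfloor)$. By Lemmas 2 and 4(a), one of the first $p'$ starting points lies outside $I_n(\theta,1/2)$ with probability at least $c\min(1,p\rho_n)$, which is at least $c/n$. By Lemmas 4(b) and 2(a), on the intersection of this event with $G_n$ we have $\Lambda_p(\theta)\ge c(\log n)^{1/\beta}$. Hence $\mathbb E\Lambda_p^2(\theta)\ge cT_n(p)$.

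Finally, let $k\ge2$ and assume (3.1). All the neighbors are of type 1 with probability at least $(w')^p$, and on $G_n$ the error is then at least $c$. So the integrated error is at least $cn^{-1/4}$ when $p\le c_0\log n$, with $c_0$ small. For larger $p$ we have $T_n(p)\ge cn^{-1/2}(\log n)^{5/\beta-1}$. Taking $p=\lceil C\log n\rceil$ in the upper bound completes the proof. ∎

With normal errors and these bandwidths, the best number of starting points therefore loses exactly a factor $(\log n)^{3/2}$ with respect to $e_n^2$. For unimodal conditional densities, taking $p=1$ in the same bounds gives the critical exponent $\beta=5/2$ in place of $5$.

### 4.2 Keeping only repeated limits

The loss comes from single trapped runs, which suggests taking $s\ge2$. Discarding small clusters is a familiar device in modal clustering (Chen et al., 2016b). Here a fixed number of repetitions is enough. Repetition is also needed if the whole estimated multifunction is to be free of spurious branches.

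**Proposition 5.** *Assume (A1)–(A3).*

*(i) For every sequence $p$, $\sup_\theta\Lambda_p(\theta)\to\infty$ in probability.*

*Now fix $s\ge2$ and let $p\sim C_0\log n$, where $(1-w)^{C_0}<e^{-1}$.*

*(ii) If $\beta>0$, then $\mathrm{MISE}_m(\hat M_{p,s})=O(e_n^2)$. If $\beta=0$, the same holds for every sufficiently large $s$.*

*(iii) If $n(p\bar\tau_n)^s\to0$, then with probability tending to one $\hat M_{p,s}(\theta)$ has exactly $k$ points for every $\theta$, and*
$$\sup_\theta\Lambda_{p,s}(\theta)\le C\Big(h^2+\kappa^{-1}+\sqrt{\frac{\log n}N}\Big).$$

*Proof.* (i) By Lemma 2(b), $n\inf_\theta\tau_n(\theta,1/2)\to\infty$. With probability tending to one, some observation therefore has $Y_j\notin I_n(\Theta_j,1/2)$. It is the nearest neighbor of $\theta=\Theta_j$, and by Lemma 4(b) its run ends outside $I_n(\Theta_j,U)$.

For (ii) and (iii), choose $w'$ so close to $w$ that $p^{s-1}(1-w')^p=o(1/n)$.

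(ii) For $\beta>0$, use (4.1), whose last term is at most $N^{-2+o(1)}$.

For $\beta=0$ we first bound the length of a run. On the segment that it travels, $\hat f\ge n^{-1}K_\kappa(\pi)L_h(0)$, because the run starts at a response and ascends. At a point whose distance to the nearest response is $d$, we have $\hat f\le K_\kappa(0)L_h(d)$. Thus $d^2\le2h^2(2\kappa+\log n)\le Cn^2$ along the segment. The segment is covered by $n$ intervals of length $Cn$, so its length is at most $Cn^2$.

It follows that $\Lambda_{p,s}(\theta)\le Cn^2+V$, where $V$ is the $s$th largest absolute value among the starting points. By (3.4), there is $\alpha>0$ such that $\mathbb P\{V>y\}\le(Cp\,y^{-\alpha})^s$ for $y\ge1$.

Let $B$ be the event that $G_n$ fails or that at least $s$ neighbors are extreme. Since $\bar\tau_n\le n^{-c}$, we have $\mathbb P(B)=O(n^{-5})$ for large $s$. Increasing $s$ if necessary,
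$$\mathbb E[\Lambda_{p,s}^2(\theta)\mathbf 1_B]\le Cn^4\,\mathbb P(B)+2\,\mathbb E[V^2\mathbf 1_{\{V>n^2\}}]=O(1/n).$$
Outside $B$, the argument leading to (4.1) gives a contribution $O(e_n^2)$.

(iii) As $\theta$ varies, the set of neighbors is always one of the $n$ blocks of $p$ cyclically consecutive predictors. By (3.10) and a union bound, with probability tending to one every block contains fewer than $s$ extreme observations and at least $s$ of each type.

The responses are almost surely distinct, so at most one run starts at any given antimode. Lemma 4(c) and (d) then give $\hat M_{p,s}(\theta)=\{\hat m_1(\theta),\dots,\hat m_k(\theta)\}$ for all $\theta$. The error bound is that of Proposition 1(i). ∎

The proof of (i) also covers the common practice of starting one run from each observation at its own predictor value. For $\beta>0$ and the bandwidths (3.1), we have $\bar\tau_n=n^{-1/2+o(1)}$, so $s=3$ satisfies the conditions of both (ii) and (iii). In these models, $O(\log n)$ runs per value of $\theta$, with three repetitions required, give the correct number of branches everywhere and an integrated error $O(n^{-1/2})$.

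These results are asymptotic and concern deterministic bandwidths. They do not cover multifunctions whose number of branches changes with $\theta$, or circular responses whose density vanishes somewhere.
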